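# The Price of a Wrong Anisotropy Level in Anisotropic Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anisotropic controller is designed for a prescribed bound on the mean anisotropy of the disturbance, and this bound is seldom known. We ask how much is lost when a controller optimal for a level $b$ meets disturbances of level $a$. The plant is any stabilizable and detectable linear discrete time invariant system with $m$ disturbance inputs and nonzero optimal $\mathcal H_\infty$ cost. Optima are taken over stabilizing linear controllers with no constraint on order or structure. For $0<a,b<\infty$ we prove that the $a$-anisotropic norm exceeds its optimal value at most by the factor
$$\cosh\Big(\frac14\ln\frac{e^{2a/m}-1}{e^{2b/m}-1}\Big).$$
We find the exact worst-case factor over all plants whenever the level is underestimated, $0<b<a\le\infty$. It equals the above bound if $a\le\frac m2\ln2$. For $0<a<b<\infty$ we find it exactly if $e^{-2a/m}+e^{-2b/m}\le1$, and to within $\sqrt2$ otherwise. The proofs rest on an integral representation that describes all optimal performance curves up to uniform limits. The bound has a version for arbitrary stabilizing controllers. It fails for optimization over static output-feedback gains, even when that problem is convex.

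## 1 Introduction

The anisotropy-based theory of I. G. Vladimirov and his coauthors [2, 3] measures statistical uncertainty by one number, the mean anisotropy level $a$. The associated norm moves from the scaled $\mathcal H_2$ norm to the $\mathcal H_\infty$ norm as $a$ runs from $0$ to $\infty$. The optimal controller for a given level was found in [4]. A bounded real lemma [5, 6] then allowed Tchaikovsky, Kurdyukov and Timin [1] to replace the coupled equations of [4] by convex optimization. Later developments are surveyed in [7], and the optimal controllers are parametrized in [8].

These procedures take the level as given. In the examples of [1] it is chosen separately for each model and ranges from $0.007$ to $3$. Two of the resulting controllers are also evaluated in the $\mathcal H_2$ and $\mathcal H_\infty$ norms, that is, at levels for which they were not designed. This suggests the question of how much a wrong level can cost.

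Several earlier results are related to it. The asymptotics of the norm of a fixed system in $a$ are given in [9], and the approximation of the anisotropic controller by the $\mathcal H_2$ controller is studied in [10]. The cost of robustness under other uncertainty models is considered in [11, 12]. Closest in spirit is the theorem of Kaftal, Larson and Weiss [13], developed by Foias and Frazho [14], which gives one interpolant within $\sqrt2$ of both the $\mathcal L_2$ and the $\mathcal L_\infty$ optimum. It concerns only the two ends of the scale. We know of no plant-independent result for two intermediate levels beyond the elementary estimate (6) below, which for small levels is the square root of their ratio.

This paper shows that the true growth is a fourth root, and finds the exact constant for every underestimated positive level. For example, a tenfold error in a small level costs at most about 17%, whereas the elementary estimate allows 216%. The reason is a convexity property of the optimal cost. As a function of the angle $\arccos e^{-a/m}$, it is the restriction of a seminorm on the plane to the unit circle. Our tools are the four-block distance formula [15, 16], maximum entropy interpolation [17, 18], Pick functions [19], and an inverse spectral theorem of Gérard and Grellier [20].

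Section 2 states the problem. Section 3 describes the optimal performance curve and then treats arbitrary controllers, optimal controllers and static gains. Section 4 gives numerical values, and Section 5 concludes.

### 1.1 Notation

Transfer functions are written in the unit delay $\zeta$. The set $\mathcal{RH}_\infty$ consists of the real rational matrices with no poles in $|\zeta|\le1$. The spaces $\mathcal H_2\subset\mathcal L_2$ are those of the unit circle, and $\oint$ is the mean over the circle. For an $(m\times m)$-matrix function $S\succeq0$ on the circle, put
$$\tau(S):=\frac1m\oint\operatorname{tr}S,\qquad \Delta(S):=\exp\Big(\frac1m\oint\ln\det S\Big).$$
To a level $a\in[0,\infty]$ we attach an angle $\theta_a\in[0,\pi/2]$ and a unit vector:
$$c_a=\cos\theta_a:=e^{-a/m},\qquad s_a:=\sin\theta_a,\qquad \mathbf p_a:=(c_a,s_a).$$
Finally, $t_+:=\max(t,0)$ and $e_0:=(1,0,0,\dots)^{\mathrm T}$.

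## 2 Problem statement

Consider the plant
$$
\begin{bmatrix}x_{k+1}\\ z_k\\ y_k\end{bmatrix}=
\begin{bmatrix}A&B_w&B_u\\ C_z&D_{zw}&D_{zu}\\ C_y&D_{yw}&0\end{bmatrix}
\begin{bmatrix}x_k\\ w_k\\ u_k\end{bmatrix},\qquad w_k\in\mathbb R^m,
$$
with $(A,B_u)$ stabilizable and $(A,C_y)$ detectable. No rank conditions or relations between dimensions are imposed. Let $\mathcal T$ be the set of closed-loop transfer functions from $w$ to $z$ under internally stabilizing linear time invariant controllers of any finite order. By the Youla–Kučera parametrization [15],
$$\mathcal T=\{T_1+T_2QT_3:\ Q\in\mathcal{RH}_\infty\}\tag{1}$$
for some $T_1,T_2,T_3\in\mathcal{RH}_\infty$.

In terms of the spectral density $S$ of the disturbance, the $a$-anisotropic norm [2, 3] is given by
$$|||T|||_a^2=\sup\{\tau(T^*TS):\ \tau(S)=1,\ \Delta(S)\ge c_a^2\}.$$
Thus $|||T|||_0^2=\tau(T^*T)$ and $|||T|||_\infty=\|T\|_\infty$. The *optimal performance curve* is the nondecreasing function
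$$\gamma_a:=\inf_{T\in\mathcal T}|||T|||_a .$$
Throughout we assume $\Lambda:=\gamma_\infty^2>0$, since otherwise the whole curve vanishes. We call $T\in\mathcal T$ *$b$-optimal* if $|||T|||_b=\gamma_b$.

**Problem 1.** Given $m$, a design level $b\in(0,\infty)$ and an actual level $a\in(0,\infty]$, find
$$\kappa(a,b):=\sup\frac{|||T|||_a}{\gamma_a},$$
where the supremum is over all plants as above and all their $b$-optimal closed loops $T$.

For finite positive levels we will use
$$r:=\frac{\tan\theta_a}{\tan\theta_b}=\Big(\frac{e^{2a/m}-1}{e^{2b/m}-1}\Big)^{1/2},\qquad
\mathcal K(r):=\frac{1+r}{2\sqrt r}=\cosh\frac{\ln r}2 .$$
The number $\mathcal K(r)^2$ is the constant of the Kantorovich inequality.

## 3 Problem solution

### 3.1 Frequency-domain form of the bounded real lemma

For $\eta\ge\|T\|_\infty^2$ put
$$\beta_T(\eta):=\eta-\Delta(\eta I-T^*T).$$
This function is continuous in $\eta$, including at the left endpoint by monotone convergence. The next lemma is essentially the criterion of [5, 6] written in the frequency domain.

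**Lemma 1.** *Let $T\in\mathcal{RH}_\infty$. Then $\tau(T^*T)\le\beta_T(\eta)\le\eta$ and*
$$|||T|||_a^2=\inf_{\eta\ge\|T\|_\infty^2}\{\beta_T(\eta)c_a^2+\eta s_a^2\},\qquad 0\le a\le\infty.\tag{2}$$
*The infimum is attained if $a>0$. For fixed $\eta$, the map $T\mapsto\beta_T(\eta)$ is convex on the ball $\|T\|_\infty^2<\eta$ of $\mathcal H_\infty$.*

*Proof.* For bounded uniformly positive $Y$, the arithmetic-geometric mean inequality gives
$$\Delta(Y)=\min\{\tau(YS):\Delta(S)\ge1\},$$
with the minimum at $S=\Delta(Y)Y^{-1}$. Apply this to $Y=\eta I-X$, where $X=T^*T$. It yields the bounds on $\beta_T$, its convexity in $T$ and in $\eta$, and the inequality "$\le$" in (2). Equality is clear for $a=\infty$. For $a=0$ it follows from $\beta_T(\eta)\to\tau(X)$ as $\eta\to\infty$.

Let $0<a<\infty$. The expression in braces equals $j(\eta):=\eta-c_a^2\Delta(\eta I-X)$. It is convex and tends to infinity, so it has a minimizer $\eta_0$. For $\eta>\eta_0$ the density $S_\eta:=c_a^2\Delta(\eta I-X)(\eta I-X)^{-1}$ satisfies
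$$\Delta(S_\eta)=c_a^2,\qquad 1-\tau(S_\eta)=j'(\eta)\in[0,1],\qquad \tau(XS_\eta)=j(\eta)-\eta j'(\eta).$$
Add to $S_\eta$ a density with $\tau=j'(\eta)$, concentrated near a frequency and direction where $X$ attains its norm. The sum is admissible, and in the limit of concentration we get
$$|||T|||_a^2\ge j(\eta)-(\eta-\|T\|_\infty^2)\,j'(\eta).$$
As $\eta\downarrow\eta_0$ the last term tends to zero, because either $\eta_0=\|T\|_\infty^2$ or $j'(\eta_0)=0$. ∎

Let $0\le b<a\le\infty$ and $\chi:=c_a^2/c_b^2$. The identity
$$\beta c_a^2+\eta s_a^2=\chi(\beta c_b^2+\eta s_b^2)+(1-\chi)\eta\tag{3}$$
and (2) imply
$$|||T|||_a^2\ge\chi|||T|||_b^2+(1-\chi)\|T\|_\infty^2.\tag{4}$$
Taking $b=0$ gives
$$\gamma_a^2\ge\gamma_0^2c_a^2+\Lambda s_a^2,\tag{5}$$
so $\gamma_a>0$ for $a>0$. For $0<b<a$, formula (2) also gives $|||T|||_b\le|||T|||_a\le(s_a/s_b)|||T|||_b$. This yields the elementary estimate
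$$\kappa(a,b)\le\max(s_a/s_b,\ s_b/s_a).\tag{6}$$

### 3.2 Optimal performance curve

For $\eta>\Lambda$ let $\beta_*(\eta):=\inf\{\beta_T(\eta):T\in\mathcal T,\ \|T\|_\infty^2<\eta\}$. By Lemma 1,
$$\gamma_a=N(\mathbf p_a),\qquad N(c,s):=\inf_{\eta>\Lambda}\big(\beta_*(\eta)c^2+\eta s^2\big)^{1/2}.\tag{7}$$

Call (1) *regular* if $T_2$ and $T_3$ have constant rank on the circle. In this case inner-outer factorization [15] gives $\mathcal T=\{T_1+UQV:Q\in\mathcal{RH}_\infty\}$, where $U$ is inner and $V$ is co-inner of size $d\times m$. Both are taken empty if $T_2$ or $T_3$ is zero. Complete $V$ to a square rational all-pass matrix and multiply on the right by its adjoint. This preserves singular values and turns the closed loops into
$$[\,R_1+UQ,\ \ R_2\,],\qquad Q\in\mathcal{RH}_\infty .$$

Define the four-block operator
$$\Gamma:\mathcal H_2^d\oplus\mathcal L_2^{m-d}\to\mathcal L_2\ominus U\mathcal H_2,\qquad \Gamma g:=\mathsf P(R_1g_1+R_2g_2),$$
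where $\mathsf P$ is the orthogonal projection. We use the following distance formula [15, Ch. 8], [16, Sect. 1]. For any real rational $R_1,R_2$ without poles on the circle and any inner $U\in\mathcal{RH}_\infty$,
$$\inf_{Q\in\mathcal{RH}_\infty}\|[R_1+UQ,\ R_2]\|_\infty=\|\Gamma\|.\tag{8}$$
In particular, $\Lambda=\|\Gamma\|^2$.

Write $\Gamma=[\Gamma_0,\Gamma_+]$, where $\Gamma_0$ acts on the constants $\mathbb C^d\oplus0$ and $\Gamma_+$ acts on their orthogonal complement. For $\eta>\Lambda$, the Schur complement of $\eta I-\Gamma^*\Gamma$ on the constants is
$$\Psi(\eta)=\eta\big[I_d-\Gamma_0^*(\eta I-\Gamma_+\Gamma_+^*)^{-1}\Gamma_0\big].$$
It is real and positive definite, and it is the largest matrix such that
$$\|\Gamma g\|^2+g_1(0)^*\Psi(\eta)g_1(0)\le\eta\|g\|^2\quad\text{for all }g.\tag{9}$$

The next lemma is a form of the classical maximum entropy formula [17, 18]. We include a short proof.

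**Lemma 2.** *In the regular case, for $\eta>\Lambda$,*
$$m\ln(\eta-\beta_*(\eta))=\ln\det\Psi(\eta)+\oint\ln\det(\eta I-R_2^*R_2).$$

*Proof.* Let $R=[R_1+UQ,R_2]$ satisfy $\|R\|_\infty^2<\eta$. Let $Y$ be the Schur complement of the block $\eta I-R_2^*R_2$ in $\eta I-R^*R$. We must show that the supremum of $\oint\ln\det Y$ over such $Q$ is $\ln\det\Psi(\eta)$.

Factor $Y=F^*F$ with $F,F^{-1}\in\mathcal{RH}_\infty$. Then
$$\eta\|g\|^2-\|\Gamma g\|^2\ge\eta\|g\|^2-\|Rg\|^2\ge\|Fg_1\|^2\ge|F(0)g_1(0)|^2 .$$
Hence $F(0)^*F(0)\preceq\Psi(\eta)$, and $\oint\ln\det Y=\ln\det(F(0)^*F(0))\le\ln\det\Psi(\eta)$.

Conversely, take $\eta'\in(\Lambda,\eta)$ and apply (8) to the augmented data
$$\begin{bmatrix}R_1\\ \Psi(\eta')^{1/2}\end{bmatrix},\qquad\begin{bmatrix}R_2\\0\end{bmatrix},\qquad\begin{bmatrix}U&0\\0&\zeta I_d\end{bmatrix}.$$
Their four-block operator is $g\mapsto(\Gamma g,\Psi(\eta')^{1/2}g_1(0))$. By (9) its squared norm is at most $\eta'<\eta$. So there are $Q,F\in\mathcal{RH}_\infty$ with $F(0)=\Psi(\eta')^{1/2}$ and $R^*R+\operatorname{diag}(F^*F,0)\prec\eta I$. Then $Y\succeq F^*F$, and Jensen's inequality for $\det F$ gives $\oint\ln\det Y\ge\ln\det\Psi(\eta')$. Let $\eta'\uparrow\eta$. ∎

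All our extremal plants come from one family. Let $h=(h_i)_{i\ge0}$ be a real sequence whose Hankel matrix $H=(h_{i+j})$ is bounded on $\ell_2$ and has finite rank. By Kronecker's theorem, $R(\zeta)=\sum_ih_i\zeta^{-i-1}$ is rational with poles in the open disc. Let $U$ be the real Blaschke product with zeros at these poles. Denote by $P_h$ the stable plant
$$z=URw+Uu,\qquad y=w,\qquad w_k,u_k\in\mathbb R^m .$$
For this plant $d=m$, and $\Gamma^*\Gamma$ is a direct sum of $m$ copies of $H^2$. Hence
$$\Lambda=\|H\|^2,\qquad \eta-\beta_*(\eta)=\frac1{\langle(\eta I-H^2)^{-1}e_0,e_0\rangle}.\tag{10}$$

**Theorem 1.**

1. *For every plant of Section 2 there is a measure $\nu\ge0$ on $[0,\Lambda]$, of total mass $\gamma_0^2$, such that*
$$\beta_*(\eta)=\int\frac{\eta\,d\nu(t)}{\eta-t}\quad(\eta>\Lambda),\qquad\int\frac{d\nu(t)}{\Lambda-t}\le1.\tag{11}$$
2. *The function $N$ in (7) is a seminorm on $\mathbb R^2$.*
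3. *Conversely, fix $m$, $\Lambda>0$ and a measure $\nu\ge0$ on $[0,\Lambda]$ satisfying the inequality in (11). The curve defined by (11) and (7) is a uniform limit of optimal performance curves of plants with $m$ disturbance inputs.*

*Proof.* *Assertion 1, regular case.* Let $\mathcal P$ be the class of functions $1-\int(\eta-t)^{-1}d\nu(t)$, with $\nu\ge0$ a finite measure on $[0,\Lambda]$, that are positive for $\eta>\Lambda$. By Nevanlinna's representation [19], a function belongs to $\mathcal P$ exactly when:

- it is analytic off $[0,\Lambda]$ and equals $1$ at infinity;
- it is positive on the rest of the real axis;
- its imaginary part is nonnegative in the upper half-plane.

The principal logarithm of such a function has imaginary part in $[0,\pi)$ in the upper half-plane. Therefore weighted geometric means preserve $\mathcal P$.

Let $v_1,\dots,v_d$ be the columns of $\Gamma_0$. Put $W_0=\Gamma_+\Gamma_+^*$ and $W_j=W_{j-1}+v_jv_j^*$, so that $0\preceq W_j\preceq\Gamma\Gamma^*\preceq\Lambda I$. Determinants of finite-rank perturbations of the identity are multiplicative, so
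$$\det\frac{\Psi(\eta)}\eta=\det\big[(\eta I-W_d)(\eta I-W_0)^{-1}\big]=\prod_{j=1}^d\big(1-v_j^*(\eta I-W_{j-1})^{-1}v_j\big).$$
Each factor belongs to $\mathcal P$ by the spectral theorem and the bound on $W_j$. So does $1-t/\eta$ for each of the $m-d$ eigenvalues $t$ of $R_2^*R_2$ at each frequency, since $t\in[0,\Lambda]$. By Lemma 2, $1-\beta_*(\eta)/\eta$ is a geometric mean of these functions with total weight one. It therefore lies in $\mathcal P$, which is the integral formula in (11).

*Assertion 1, general case.* For $\sigma>1$ close to $1$, the functions $T_i(\sigma\zeta)$ lie in $\mathcal{RH}_\infty$ and define a regular set $\mathcal T_\sigma$. This is because a rational matrix loses rank at only finitely many points.

If $\widetilde T\in\mathcal T_\sigma$, then $T(\zeta):=\widetilde T(\zeta/\sigma)$ belongs to $\mathcal T$ and is a Poisson average of rotations of $\widetilde T$. Convexity and rotation invariance give $\|T\|_\infty\le\|\widetilde T\|_\infty$ and $\beta_T\le\beta_{\widetilde T}$. In the other direction, for fixed $T\in\mathcal T$ the function $T(\sigma\zeta)$ belongs to $\mathcal T_\sigma$ for $\sigma$ near $1$ and tends to $T$ uniformly.

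Hence $\Lambda_\sigma\to\Lambda$ and $\beta_{*,\sigma}(\eta)\to\beta_*(\eta)$ for each $\eta>\Lambda$. The measures $\nu_\sigma$ have masses at most $\beta_{*,\sigma}(\eta)\le\eta$, and any weak limit point of them represents $\beta_*$.

In both cases, the inequality in (11) follows from $\beta_*(\eta)\le\eta$ as $\eta\downarrow\Lambda$. The mass of $\nu$ is $\inf_\eta\beta_*(\eta)=\gamma_0^2$.

*Assertion 2.* If $\nu=0$, then $N(c,s)=\sqrt\Lambda\,|s|$. Otherwise, for $0<q<1/\Lambda$, the Cauchy–Schwarz inequality gives
$$\frac1{\beta_*(1/q)}=\min\Big\{\int(1-qt)f(t)^2d\nu(t):\ \int f\,d\nu=1\Big\}.$$
This is a concave function of $q$. So the set $\mathcal C=\{(p,q):0<q<1/\Lambda,\ 0<p\le1/\beta_*(1/q)\}$ is convex, and
$$N(c,s)^2=\inf_{(p,q)\in\mathcal C}\Big(\frac{c^2}p+\frac{s^2}q\Big).$$
The expression in parentheses is jointly convex in all four variables, so $N^2$ is convex. Thus $N$ is absolutely homogeneous with a convex unit ball, and is a seminorm.

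*Assertion 3.* Restrict $\nu$ to $[0,\Lambda-\varepsilon]$, multiply it by $1-\varepsilon$, and discretize it finely inside $(0,\Lambda)$, keeping $\int(\Lambda-t)^{-1}d\nu<1$. Then add an atom of mass at most $\varepsilon$ at $\Lambda-\varepsilon$ to make this integral equal to $1$. Since $\nu(\{\Lambda\})=0$, the resulting finitely supported measures $\nu_\varepsilon$ tend weakly to $\nu$. Moreover,
$$1-\int\frac{d\nu_\varepsilon(t)}{\eta-t}=\prod_{j=1}^n\frac{\eta-l_j}{\eta-t_j},\qquad\Lambda=l_1>t_1>\dots>l_n>t_n>0 .$$

For any such interlacing numbers there is a real bounded Hankel matrix $H$ of rank $n$ with $\|H\|^2=l_1$ and
$$\eta\langle(\eta I-H^2)^{-1}e_0,e_0\rangle=\prod_{j=1}^n\frac{\eta-t_j}{\eta-l_j};$$
see [20, Theorem 5, formula (4) and Lemma 2]. By (10), the plant $P_h$ has the data $(\Lambda,\nu_\varepsilon)$.

For every $\delta>0$ the corresponding functions $\beta_*$ converge uniformly on $[\Lambda+\delta,\infty)$. They are nonincreasing, so restricting (7) to this interval changes $\gamma_a^2$ by at most $\delta$. The curves therefore converge uniformly. ∎

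**Remark 1.** In the variable $\theta_a$, the closure of the set of optimal performance curves does not depend on $m$.

### 3.3 Arbitrary stabilizing controller

The procedures of [1] use strict inequalities and return suboptimal controllers, and for some plants the optimum is not attained. We therefore begin with a bound for every $T\in\mathcal T$. Define its *suboptimality angle* at a level $a>0$ by
$$\delta_T(a):=\arccos\frac{\gamma_a}{|||T|||_a}\in[0,\pi/2).$$

**Theorem 2.** *For every plant of Section 2, every $T\in\mathcal T$ and all $a,b\in(0,\infty)$,*
$$|\delta_T(a)-\delta_T(b)|\le\arccos\frac1{\mathcal K(r)}.$$
*In particular, if $T$ is $b$-optimal, then $|||T|||_a\le\mathcal K(r)\gamma_a$.*

*Proof.* Let $\eta$ attain the infimum in (2) at the level $b$. Put $\beta=\beta_T(\eta)$, which is positive because $T\ne0$. Consider the Euclidean norm
$$E(c,s):=(\beta c^2+\eta s^2)^{1/2}.$$
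By (2), $N(\mathbf p_{a'})\le|||T|||_{a'}\le E(\mathbf p_{a'})$ at every level $a'$, and the second inequality is an equality at $a'=b$. Both $N$ and $E$ are even in each variable, so $N\le E$ on $\mathbb R^2$. By Theorem 1 there is a linear functional $\ell$ with
$$\ell\le N\le E,\qquad\ell(\mathbf p_b)=\gamma_b.\tag{12}$$

In the geometry of $E$, the functional $\ell$ is a vector of length at most $1$. Its component along $\mathbf p_b$ is $\cos\delta_T(b)$, so its orthogonal component is at most $\sin\delta_T(b)$ in modulus. If $\alpha$ is the $E$-angle between $\mathbf p_a$ and $\mathbf p_b$, then
$$\cos\delta_T(a)\ge\frac{N(\mathbf p_a)}{E(\mathbf p_a)}\ge\frac{\ell(\mathbf p_a)}{E(\mathbf p_a)}\ge\cos(\delta_T(b)+\alpha).$$
With $t=\sqrt{\eta/\beta}\,\tan\theta_b$ we have $\alpha=|\arctan(rt)-\arctan t|$. Hence
$$\tan\alpha=\frac{|r-1|\,t}{1+rt^2}\le\frac{|r-1|}{2\sqrt r},$$
that is, $\alpha\le\arccos(1/\mathcal K(r))$. This bounds $\delta_T(a)-\delta_T(b)$. Interchanging $a$ and $b$ completes the proof. ∎

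**Corollary 1.** *Let $0<a_1<a_2<\infty$. Choose $b$ so that $e^{2b/m}-1$ is the geometric mean of $e^{2a_1/m}-1$ and $e^{2a_2/m}-1$. Then every $b$-optimal $T$ satisfies*
$$|||T|||_a\le\gamma_a\cosh\Big(\frac18\ln\frac{e^{2a_2/m}-1}{e^{2a_1/m}-1}\Big)\qquad\text{for all }a\in[a_1,a_2].$$

When nothing is known about the level, one can fix $\eta$ instead of $b$. The next statement extends the constant $\sqrt2$ of [13, 14] from the two endpoints to the whole scale.

**Corollary 2.** *If $\gamma_0>0$, there is one $T\in\mathcal T$ with $|||T|||_a\le\sqrt2\,\gamma_a$ for all $a\in[0,\infty]$.*

*Proof.* Since $\nu\ne0$ and $\nu(\{\Lambda\})=0$, formula (11) gives $\beta_*(2\Lambda)<2\gamma_0^2$. Choose $T\in\mathcal T$ with $\|T\|_\infty^2<2\Lambda$ and $\beta_T(2\Lambda)<2\gamma_0^2$. By (2) and (5), $|||T|||_a^2\le2\gamma_0^2c_a^2+2\Lambda s_a^2\le2\gamma_a^2$. ∎

### 3.4 Optimal controller: the exact price

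**Theorem 3.** *Let $m\ge1$, $0<b<\infty$ and $0<a\le\infty$.*

1. *If $b<a\le\frac m2\ln2$, then $\kappa(a,b)=\mathcal K(r)$.*
2. *If $b<a$ and $a\ge\frac m2\ln2$, then*
$$\kappa(a,b)^2=\frac12\left(1+\sqrt{\frac{c_a^4}{c_b^2}+\frac{s_a^4}{s_b^2}}\right).$$
3. *If $a<b$ and $c_a^2+c_b^2\le1$, then $\kappa(a,b)=1/\cos(\theta_b-\theta_a)$.*
4. *If $a<b$ and $c_a^2+c_b^2>1$, then $\mathcal K(r)/\sqrt2\le\kappa(a,b)\le\mathcal K(r)$.*

*Proof.* Put $\mathbf u=(\cos\phi,\sin\phi)$, $\mathbf v=(c_a^2/c_b,\ s_a^2/s_b)$ and
$$J(\phi):=\frac{\langle\mathbf u,\mathbf p_b\rangle\langle\mathbf u,\mathbf v\rangle}{\cos^2\big((\phi-\theta_a)_+\big)},\qquad\theta_b\le\phi<\frac\pi2 .$$

*Step 1: $\kappa^2\le\max J$.* Let $T$ be $b$-optimal, and keep the notation of the previous proof. Now $\ell(\mathbf p_b)=E(\mathbf p_b)$, so (12) forces $\ell$ to be the gradient of $E$ at $\mathbf p_b$:
$$\ell=(\beta c_b,\ \eta s_b)/\gamma_b=:\varrho\,\mathbf u,\qquad\varrho>0.$$
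Here $\theta_b\le\phi<\pi/2$ because $0<\beta\le\eta$. Since $\gamma_b=\varrho\langle\mathbf u,\mathbf p_b\rangle$,
$$|||T|||_a^2\le\beta c_a^2+\eta s_a^2=\varrho^2\langle\mathbf u,\mathbf p_b\rangle\langle\mathbf u,\mathbf v\rangle .$$
The curve $\gamma_a$ is nondecreasing, so
$$\gamma_a\ge\max_{a'\le a}\ell(\mathbf p_{a'})=\varrho\cos\big((\phi-\theta_a)_+\big).$$
Thus $|||T|||_a^2/\gamma_a^2\le J(\phi)$.

*Step 2: the maximum of $J$.* For $\phi\ge\theta_a$ put $\mu=s_a\sin\phi/\langle\mathbf u,\mathbf p_a\rangle$, which increases with $\phi$. Then
$$J=\Big((1-\mu)\frac{c_b}{c_a}+\mu\frac{s_b}{s_a}\Big)\Big((1-\mu)\frac{c_a}{c_b}+\mu\frac{s_a}{s_b}\Big)=1+\mu(1-\mu)\Big(r+\frac1r-2\Big).$$
This expression increases up to $\phi_1:=\pi/2-\theta_a$, where it equals $\mathcal K(r)^2$, and then decreases.

The range $\phi<\theta_a$ occurs only if $a>b$. Let $\phi_2\in(\theta_b,\pi/2)$ be the direction of the bisector of $\mathbf p_b$ and $\mathbf v$. Since $\langle\mathbf p_b,\mathbf v\rangle=1$, on this range
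$$J=\tfrac12\big(1+|\mathbf v|\cos2(\phi-\phi_2)\big).$$
For finite $a$, the vectors $\mathbf p_b$ and $\mathbf v$ have slopes $r^{-1}\tan\theta_a$ and $r\tan\theta_a$. Hence $\cot2\phi_2=\frac2{r+1/r}\cot2\theta_a$, and $\phi_2$ lies between $\theta_a$ and $\pi/4$. For $a=\infty$ we have $\phi_2<\theta_a$ trivially.

Now $a\le\frac m2\ln2$ means $\theta_a\le\pi/4$, and $c_a^2+c_b^2\le1$ means $\phi_1\le\theta_b$. So $J$ is maximal at $\phi_1$ in cases 1 and 4, at $\phi_2$ in case 2, and at $\theta_b$ in case 3. This proves all four upper bounds. In cases 1, 2 and 4 the maximizer exceeds $\theta_b$.

*Step 3: a model plant.* Let $\phi$ be the maximizer of $J$. Put $\lambda=\sin\phi$ and $h_i=(1-\lambda^2)\lambda^i$. Then $H$ is the orthogonal projection onto the vector $(\lambda^i)_{i\ge0}$. The closed loops of $P_h$ are the functions $T\in\mathcal{RH}_\infty$ with $T(\lambda)=I_m$. By (10),
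$$\Lambda=1,\qquad\beta_*(\eta)=\frac{\eta(1-\lambda^2)}{\eta-\lambda^2}.$$

For $\mathbf p=(c,s)=(\cos\theta,\sin\theta)$ with $0<\theta<\pi/2$, the function $\beta_*(\eta)c^2+\eta s^2$ is strictly convex on $\eta>\lambda^2$. Its minimum there is $\langle\mathbf u,\mathbf p\rangle^2$, attained at $\eta=\langle\mathbf u,\mathbf p\rangle\sin\phi/s$. This point exceeds $1$ exactly when $\theta<\phi$. Otherwise the infimum over $\eta>1$ equals $1$. Thus, for this plant,
$$\gamma_a=\cos\big((\phi-\theta_a)_+\big),\tag{13}$$
and the same formula holds at the level $b$. If $\phi>\theta_b$, the minimizer at the level $b$ and the value of $\beta_*$ there are
$$\eta_\circ=\frac{\langle\mathbf u,\mathbf p_b\rangle\sin\phi}{s_b}>1,\qquad\beta_\circ=\frac{\langle\mathbf u,\mathbf p_b\rangle\cos\phi}{c_b}<\eta_\circ.\tag{14}$$

*Step 4: lower bounds in cases 3 and 4.* In case 3 we have $\phi=\theta_b$, so $\gamma_b=1$ and $T=I_m$ is $b$-optimal. By (13) its loss at the level $a$ is $1/\cos(\theta_b-\theta_a)$.

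In case 4 we have $\phi=\pi/2-\theta_a$. Hence $\gamma_a=2c_as_a$ and $\beta_\circ=s_a^2(1+1/r)$. Put
$$\rho=\frac{\lambda(\eta_\circ-1)}{\eta_\circ-\lambda^2}\in(0,1),\qquad T(\zeta)=\frac{\beta_\circ}{1-\rho\zeta}\,I_m .$$
Direct calculation gives $\beta_\circ=1-\lambda\rho$ and, on the circle,
$$\eta_\circ|1-\rho\zeta|^2-\beta_\circ^2=(\eta_\circ-\beta_\circ)|1-\lambda\zeta|^2 .$$
So $T(\lambda)=I_m$ and $\beta_T(\eta_\circ)=\beta_\circ$, which means that $T$ is $b$-optimal. Also $\|T\|_\infty\ge1$, and $\tau(T^*T)=\beta_\circ^2/(1-\rho^2)\ge\beta_\circ/2$ because $\beta_\circ\ge1-\rho$. Applying (4) with lower level $0$, and using $r<1$, we obtain
$$\frac{|||T|||_a^2}{\gamma_a^2}\ge\frac{c_a^2\beta_\circ/2+s_a^2}{4c_a^2s_a^2}\ge\frac{3+1/r}8\ge\frac{\mathcal K(r)^2}2 .$$

*Step 5: lower bounds in cases 1 and 2.* We perturb the model plant so that its performance curve hardly changes, while its $b$-optimal closed loop acquires a peak of height almost $\sqrt{\eta_\circ}$. For $n\ge2$ put
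$$h_i^{(n)}=(1-\lambda^2)\lambda^i+\frac1{(i+1)\sqrt{\ln n}}\quad(0\le i<n),\qquad h_i^{(n)}=0\quad(i\ge n).$$
The Hilbert matrix has norm $\pi$, so entrywise comparison gives
$$\|H_n-H\|\le\frac\pi{\sqrt{\ln n}}+\sum_{i\ge n}\lambda^i\to0,\qquad\text{whereas}\quad\sum_ih_i^{(n)}\to\infty .$$

By (10), the convex functions $\beta_*^{(n)}$ of these plants converge to $\beta_*$ locally uniformly on $(1,\infty)$. Hence
$$\limsup_n\gamma_a^{(n)}\le\cos\big((\phi-\theta_a)_+\big).\tag{15}$$
The point $\eta_\circ$ is a strict interior minimizer. So for large $n$ the infimum (7) at the level $b$ is attained at some $\eta_n$, and $\eta_n\to\eta_\circ$. Consequently
$$\psi_n:=\eta_n-\beta_*^{(n)}(\eta_n)\to\eta_\circ-\beta_\circ>0,\qquad(\gamma_b^{(n)})^2\to\beta_\circ c_b^2+\eta_\circ s_b^2 .$$

We next exhibit a $b$-optimal closed loop. It is the classical central solution of the Carathéodory–Fejér problem. The closed loops of the $n$-th plant are $G_nI_m+\zeta^nQ$, where $G_n=\sum_{i<n}h_i^{(n)}\zeta^{n-1-i}$.

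Identify $\mathbb C^n$ with the polynomials of degree less than $n$, and regard $H_n$ as an $(n\times n)$-matrix. Let $\mathsf G$ and $Z$ be multiplication by $G_n$ and by $\zeta$ modulo $\zeta^n$. They commute, and $\mathsf G$ is $H_n$ with its rows reversed. Put
$$M=\eta_nI-H_n^2=\eta_nI-\mathsf G^{\mathrm T}\mathsf G\succ0,\qquad g=\psi_nM^{-1}e_0,\qquad f=\mathsf Gg .$$
By (10), $g(0)=1$. For $j\ge0$,
$$\eta_n\langle g,\zeta^jg\rangle-\langle f,\zeta^jf\rangle=\langle Mg,Z^jg\rangle=\psi_n\langle e_0,Z^jg\rangle .$$
The right side is $\psi_n$ for $j=0$ and zero otherwise. Therefore
$$\eta_n|g|^2-|f|^2=\psi_n\quad\text{on the circle}.\tag{16}$$

Suppose $g=(\zeta-\zeta_0)\tilde g$, and let $\|\cdot\|_M$ be the norm defined by $M$. Then $\zeta_0\tilde g=Z\tilde g-g$, and the two terms on the right are $M$-orthogonal. Also $\|Z\tilde g\|_M\ge\|\tilde g\|_M$, because $\|Z\tilde g\|=\|\tilde g\|$ and $\|\mathsf GZ\tilde g\|\le\|\mathsf G\tilde g\|$. Hence $|\zeta_0|^2\|\tilde g\|_M^2>\|\tilde g\|_M^2$, so $g$ has no zeros in the closed disc.

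Since $f\equiv G_ng$ modulo $\zeta^n$, the function $T^{(n)}:=(f/g)I_m$ is a closed loop. By (16) and $g(0)=1$, we have $\beta_{T^{(n)}}(\eta_n)=\eta_n-\psi_n=\beta_*^{(n)}(\eta_n)$. So $T^{(n)}$ is $b$-optimal.

All entries of $H_n$ are nonnegative. Keeping only the term $j=1$ in $g=\psi_n\sum_{j\ge0}\eta_n^{-j-1}H_n^{2j}e_0$, we get
$$g(1)\ge\psi_n\eta_n^{-2}\,h_0^{(n)}\sum_ih_i^{(n)}\to\infty .$$
Then (16) shows that $\|T^{(n)}\|_\infty^2\to\eta_\circ$. By (4), (3) and (14),
$$\liminf_n|||T^{(n)}|||_a^2\ge\chi(\beta_\circ c_b^2+\eta_\circ s_b^2)+(1-\chi)\eta_\circ=\beta_\circ c_a^2+\eta_\circ s_a^2=\langle\mathbf u,\mathbf p_b\rangle\langle\mathbf u,\mathbf v\rangle .$$
Together with (15), this gives $\kappa(a,b)^2\ge J(\phi)$. ∎

The case $a=\infty$ gives the exact $\mathcal H_\infty$ guarantee of an anisotropic optimal controller.

**Corollary 3.** *For $0<b<\infty$, every $b$-optimal closed loop satisfies*
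$$\|T\|_\infty^2\le\frac12\Big(1+\frac1{\sqrt{1-e^{-2b/m}}}\Big)\gamma_\infty^2 .$$
*For each $b$ and $m$, no smaller constant is valid for all plants.*

### 3.5 Static output-feedback controller

In [1], static output-feedback synthesis is made convex for plants whose transfer function from $u$ to $y$ vanishes. Convexity of the synthesis problem is not enough for the bounds above, as the following example shows.

Let $m=1$, $0<b<a<\infty$ and $F(\zeta)=(1-\rho)/(1-\rho\zeta)$ with $0<\rho<1$. Consider
$$z=\begin{bmatrix}F(w-u)\\ |||F|||_b\,u\end{bmatrix},\qquad y=w,\qquad u=Ky,\quad K\in\mathbb R .$$
The squared closed-loop norm at the level $a$ is
$$(1-K)^2|||F|||_a^2+K^2|||F|||_b^2 ,$$
a convex quadratic in $K$. At the level $b$ the best gain is $K=1/2$. At the level $a$, its norm exceeds that of the best static gain by the factor $\mathcal K(|||F|||_a^2/|||F|||_b^2)$.

We have $\|F\|_\infty=1$, and $\beta_F(\eta)\to0$ for each $\eta>1$ as $\rho\to1$. By (2), $|||F|||_a\to s_a$ and $|||F|||_b\to s_b$. The factor therefore tends to $\mathcal K(s_a^2/s_b^2)$. For small levels this grows as the square root of $a/b$, the same order as (6).

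## 4 Numerical examples

The numbers in this section are values of the formulas proved above. Table 1 refers to the limit of small levels with $a/b$ fixed.

*Table 1. Loss factor for an underestimated small level.*

| $a/b$ | 2 | 10 | 100 |
|---|---|---|---|
| Elementary estimate (6) | 1.414 | 3.162 | 10 |
| Static gains, example of Section 3.5 | 1.061 | 1.739 | 5.050 |
| Exact worst case $\kappa(a,b)$ | 1.015 | 1.170 | 1.739 |

In the same limit, Corollary 1 shows that one optimal design covers two decades of levels with a loss of at most about 17%. By Theorem 2, a controller within 1% of the optimum at its design level stays within 30% of the optimum at levels ten times larger or smaller.

Table 2 illustrates Corollary 3.

*Table 2. Bounds on $\|T\|_\infty/\gamma_\infty$ for $b$-optimal closed loops.*

| $b/m$ | 0.01 | 0.1 | 0.5 |
|---|---|---|---|
| Elementary estimate (6) | 7.106 | 2.349 | 1.258 |
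| Exact worst case $\kappa(\infty,b)$ | 2.013 | 1.294 | 1.062 |

## 5 Conclusion

For controllers of unconstrained order and structure, the loss caused by a wrong positive anisotropy level is bounded independently of the plant. It grows at most as the fourth root of the error in $e^{2a/m}-1$. The underlying fact is the representation (11), which describes the optimal performance curves up to uniform limits and makes each of them a seminorm on the plane.

The worst-case loss has been found exactly for all underestimated positive levels, and for overestimated levels with $e^{-2a/m}+e^{-2b/m}\le1$. In the remaining range it is determined only to within $\sqrt2$, and its exact value is left open.
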